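# Uniform nonlocal Kramers–Moyal formulas with sharp rates for degenerate systems with multiplicative Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal Kramers–Moyal formulas recover the coefficients of a Lévy-driven stochastic differential equation (SDE) from its short-time transition law. The most delicate one identifies the jump kernel with the limit of a marginal density divided by time. Li and Duan derived it formally, without a rate, for systems with Brownian noise and independent stable components. We prove it uniformly in the initial point and in the target point away from the diagonal. The diffusion may degenerate, the stability indices may differ, and the noise intensities may depend on all coordinates. For bounded Lipschitz coefficients the error is $O(t^{1/2-\delta})$ for all indices and skewness parameters, and the exponent $1/2$ is optimal. Dini continuous intensities suffice under a condition on the gap between the indices. Counterexamples show that neither the Dini condition nor the gap condition can be dropped. We also obtain the exact convergence order of the sample-path formulas for every modulus of continuity.

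## 1 Introduction

Abrupt transitions in climate records, neural signals and asset prices are often modeled by SDEs with stable Lévy noise. Fitting such a model requires separating drift, diffusion and jumps in increments observed over a short time. The time step is never zero, so one must know when this separation is valid and how accurate it is.

Li and Duan [1] considered systems with multiplicative Brownian noise and independent stable components with state-dependent intensities. Their Theorem 1 gives three short-time limits. The first expresses the jump kernel through a marginal transition density. The other two express the drift and diffusion through truncated moments. The intensities are assumed only to be positive and continuous. The derivation inserts a Dirac mass into the Fokker–Planck equation, and it gives neither uniformity nor a rate.

Rigorous limits against test functions are known in great generality [2, 3]. Pointwise limits for densities are harder. Léandre [4] proved one for pure-jump equations with smooth coefficients. Figueroa-López, Luo and Ouyang [5] obtained second-order expansions for scalar equations with smooth coefficients and nondegenerate diffusion. Heat kernel bounds with Hölder or Dini coefficients are available when the jump measure is comparable to an isotropic one [6, 7, 8].

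Independent components give a singular jump measure. For diagonal Hölder systems, Kulczycki and Ryznar [9] proved two-sided density bounds when the components are symmetric with a common index and there is no drift or Brownian part. For unequal indices, densities are constructed in [10, 11] under conditions linking the indices to the Hölder exponents. To our knowledge, no earlier result gives the pointwise limit when unequal indices, a drift and a degenerate diffusion occur together, as they do in the examples of [1].

Our contributions are as follows.

- **Density formula.** We prove that the marginal density is bounded and continuous, and that the first formula holds uniformly with an explicit rate (Theorem 1). The result applies to every weak solution.
- **Sample-path formulas.** If the coefficients have modulus of continuity $\omega$, all three integrated formulas hold with error $O(\omega(\sqrt t))$ (Theorem 3).
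- **Sharpness.** The order $\omega(\sqrt t)$ is attained. The density formula can fail for any non-Dini modulus, for Hölder intensities when the indices are too far apart, and for polynomial drifts. In particular, it does not hold under the hypotheses of [1] alone.

The proof builds on three known ideas: conditioning on large jumps [4], freezing a coefficient on a final short interval [12, 13], and recentering a kernel along the flow of the drift [6]. We recenter along a random flow containing the Brownian motion, and we iterate the freezing over all dyadic scales.

Section 2 states the results, and Section 3 describes the method. Section 4 contains the examples, and Section 5 discusses what remains open. The proofs of the lemmas and theorems are in the appendices.

## 2 Nonlocal Kramers–Moyal formulas

Consider the system in $\mathbb R^n$
$$dX_t=b(X_t)\,dt+\Lambda(X_t)\,dB_t+\sigma(X_{t-})\,dL_t,\qquad X_0=z. \tag{1}$$
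Here $B$ is a Brownian motion, $a=\Lambda\Lambda^T$, and $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_j>0$. The components $L_j$ are independent stable Lévy motions, independent of $B$, with $\alpha_j\in(0,2)$ and $\beta_j\in[-1,1]$. Their jump measures are
$$\nu_j(dw)=W_j(w)\,dw,\qquad W_j(w)=\frac{k_{\alpha_j}(1+\beta_j\operatorname{sgn}w)}{2|w|^{1+\alpha_j}},$$
where $k_\alpha=\alpha(1-\alpha)/[\Gamma(2-\alpha)\cos(\pi\alpha/2)]$ for $\alpha\ne1$, and $k_1=2/\pi$.

Let $\chi_j(w)$ equal $0$, $1_{\{|w|<1\}}$ or $1$ according as $\alpha_j<1$, $\alpha_j=1$ or $\alpha_j>1$. With $\kappa_j=\sigma_j^{\alpha_j}$, the generator is
$$\mathcal A=b\cdot\nabla+\tfrac12\sum_{j,k}a_{jk}\partial_j\partial_k+\sum_j\kappa_j\mathcal L_j,$$
$$\mathcal L_jf(x)=\int[f(x+we_j)-f(x)-w\chi_j(w)\partial_jf(x)]\,\nu_j(dw).$$
If $\alpha_j=1$, rescaling the jumps also produces the drift $-\frac2\pi\beta_j\sigma_j\ln\sigma_j$. As in the Fokker–Planck equation of [1], we count it as part of $b_j$. We also put
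$$d_j(r)=\int w\,(1_{\{|w|\le r\}}-\chi_j(w))\,\nu_j(dw)=\begin{cases}k_{\alpha_j}\beta_j\,r^{1-\alpha_j}/(1-\alpha_j),&\alpha_j\ne1,\\ \frac2\pi\beta_j\ln r,&\alpha_j=1.\end{cases}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that is constant on $[1,\infty)$ and satisfies $\omega(0)=0<\omega(1)$. It is subadditive, and for $0<t\le1$,
$$\omega(1)(r\wedge1)\le\omega(r)\le\omega(\sqrt t)\Big(1+\frac{r^2\wedge1}{t}\Big). \tag{2}$$

**Assumption 1.** The functions $b$, $\Lambda$, $\sigma_j$ and $1/\sigma_j$ are bounded. Each of them satisfies $|f(x)-f(x')|\le C\omega(|x-x'|)$ for a modulus $\omega$.

Weak solutions then exist, by tightness of the Euler scheme. We do not need uniqueness.

**Assumption 2.** The functions $b$ and $\Lambda$ are Lipschitz, and the coordinate $i$ satisfies one of the following conditions.

**(J)** *Smoothing by jumps.* The Dini integral $\Omega(r)=\int_0^r\omega(v)\,dv/v$ is finite. There is a set of coordinates $S\ni i$ such that $\sigma_j$ is Lipschitz for $j\notin S$ and
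$$\mu:=\lambda-\max_{j\in S}\Big(\frac1{\alpha_i}-\frac1{\alpha_j}\Big)>0 .$$
Here $\lambda=1$ if the $i$-th row of $\Lambda$ is constant, and $\lambda=1/2$ otherwise. In the *skew Cauchy case* $\alpha_i=1$, $\beta_i\neq0$, we also require $\omega(r)=r^\gamma\wedge1$ for some $\gamma\in(0,1]$.

**(G)** *Smoothing by Brownian motion.* We have $\inf a_{ii}>0$. In this case $\omega$ is arbitrary, and we put $\Omega=\omega$ and $\mu=\min(1,1/\alpha_i)-1/2$.

**Theorem 1 (Uniform density formula).** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta>0$. There are $C,t_0>0$ with the following property. For every $z$, every weak solution of (1) and every $t\in(0,t_0]$, the coordinate $X_{i,t}$ has a bounded continuous density $p_i(\cdot,t|z,0)$, and*
$$\sup_{|y-z_i|\ge\varepsilon}\left|\frac{p_i(y,t|z,0)}{t}-\frac1{\sigma_i(z)}W_i\Big(\frac{y-z_i}{\sigma_i(z)}\Big)\right|\le C\big(t^{\mu-\delta}+\Omega(t^{1/2-\delta})\big). \tag{3}$$

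The limit in (3) equals $\kappa_i(z)W_i(y-z_i)$. The choices $S=\{i\}$ and $S=\{1,\dots,n\}$ give the following consequences.

**Corollary 2.** *Let Assumption 1 hold, with $b$ and $\Lambda$ Lipschitz and $\Lambda$ possibly degenerate.*

1. *If $\sigma$ is Lipschitz, the left side of (3) is $O(t^{1/2-\delta})$ for every $i$ and all $\alpha_j,\beta_j$.*
2. *If $\sigma$ is $\gamma$-Hölder and the indices are equal, it is $O(t^{\gamma/2-\delta})$.*
3. *If $\sigma$ is Dini continuous and $\alpha_i>1$, it tends to zero whatever the other indices are.*

The integrated formulas do not need Assumption 2. Put $\Gamma=[-\varepsilon,\varepsilon]^n$.

**Theorem 3 (Sample-path formulas with exact order).** *Let Assumption 1 hold. Let $\varepsilon>0$ and $c_1<c_2$ with $0\notin[c_1,c_2]$. Uniformly in $z$, in $t\in(0,1]$ and in the weak solution:*

1. $t^{-1}\mathbb P\{X_{i,t}-z_i\in[c_1,c_2)\}=\kappa_i(z)\,\nu_i([c_1,c_2))+O(\omega(\sqrt t))$;
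2. $t^{-1}\mathbb E[X_{i,t}-z_i;\ X_t-z\in\Gamma]=b_i(z)+\kappa_i(z)d_i(\varepsilon)+O(\omega(\sqrt t))$;
3. $t^{-1}\mathbb E[(X_{i,t}-z_i)(X_{j,t}-z_j);\ X_t-z\in\Gamma]=a_{ij}(z)+1_{\{i=j\}}\kappa_i(z)\dfrac{k_{\alpha_i}\varepsilon^{2-\alpha_i}}{2-\alpha_i}+O(\omega(\sqrt t))$.

*If the coefficients are merely continuous, possibly unbounded, the same formulas hold with error $o(1)$ for each non-exploding solution.*

The last sentence is essentially known [2, 3] and is included for completeness. Theorems 1 and 3 are proved in Appendices B and C.

## 3 Methods

We describe the construction under (J). The changes needed under (G) are given at the end of Appendix B.

Write $\alpha=\alpha_i$ and $Y_u=X_{i,u}$, and fix a terminal time $t\le t_0$, with $t_0$ small. It suffices to treat small $\delta$, so we assume that $2\delta<\mu$ and $1/\alpha_j-\delta>1/2$ for all $j$. Fix $p\ge2$ with $\delta p\ge3+2/\alpha$. Constants never depend on $t$, $z$ or the solution.

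### 3.1 Making the larger jumps additive

Put $\theta_j(u)=(t-u)^{1/\alpha_j-\delta}$. A jump of size $w$ in coordinate $j$ at a time $u<t$ is called a *mark* $(u,j,w)$ if $|w|>\theta_j(u)$. Let $\Pi$ be the point process of marks, and let $H_u$ be the sum of the vectors $we_j$ over the marks up to time $u$.

The compensator of $\Pi$ is $\kappa_j(X_{u-})\mathfrak m$, where $\mathfrak m$ is $du\,\nu_j(dw)$ restricted to $|w|>\theta_j(u)$. Since $\theta_j(u)^{-\alpha_j}=(t-u)^{\delta\alpha_j-1}$, its total mass satisfies $|\mathfrak m|\le Ct^{\delta\min_j\alpha_j}$. Define
$$R_u=\prod_{(v,j,w)\in\Pi,\ v\le u}\kappa_j(X_{v-})\ \exp\Big(-\int_{\{v\le u\}}(\kappa_j(X_{v-})-1)\,d\mathfrak m\Big). \tag{4}$$
The process $1/R$ is a stochastic exponential bounded by the integrable variable $C^{1+\#\Pi}$, so it is a martingale. Put $d\mathbb Q=R_t^{-1}d\mathbb P$. By Girsanov's theorem [14, Section III.3], $\Pi$ has compensator $\mathfrak m$ under $\mathbb Q$. The process $B$ remains Brownian, and the other jumps keep their compensators.

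The bijection
$$\xi\mapsto c_j(u,x,\xi)=\operatorname{sgn}(\xi)\big(\theta_j(u)^{-\alpha_j}+\kappa_j(x)^{-1}|\xi|^{-\alpha_j}\big)^{-1/\alpha_j}$$
maps $\nu_j$ to the restriction of $\kappa_j(x)\nu_j$ to $(-\theta_j(u),\theta_j(u))$, as one sees by comparing tails. Apply its inverse, with $x=X_{u-}$, to the unmarked jumps of coordinate $j$. This gives a point process $N_j$ with compensator $du\,\nu_j(d\xi)$, and
$$dX=b(X)\,du+\Lambda(X)\,dB+\sum_je_j\,dJ_j[X]+dH, \tag{5}$$
$$dJ_j[X]_u=\int c_j(u,X_{u-},\xi)\,\widetilde N_j(du,d\xi)+\kappa_j(X_u)\,d_j(\theta_j(u))\,du .$$

Point processes with deterministic atomless compensators and no common jump times are Poisson. They are independent of each other and of a Brownian motion in the same filtration, and their joint future increments are independent of the past [15, Theorem II.6.3]. This applies under $\mathbb Q$ to $\Pi,N_1,\dots,N_n,B$ in the underlying filtration $(\mathcal F_u)$. Put
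$$\mathcal G_u=\mathcal F_u\vee\sigma(\Pi),\qquad \mathcal H_u=\mathcal G_u\vee\sigma(B,\ N_j:j\ne i).$$
Then $B$ and all $N_j$ remain Brownian and Poisson in $(\mathcal G_u)$, and $N_i$ remains Poisson in $(\mathcal H_u)$.

In the rest of this section and in Appendices A and B, $\mathbb E$ denotes expectation under $\mathbb Q$. The letter $s$ denotes a $\sigma(\Pi)$-measurable time in $[0,t)$, we put $h=t-s$, and $\|\cdot\|_p$ is the $L^p$ norm conditional on $\mathcal G_s$.

Kunita's inequality [16, Theorem 4.4.23] bounds the $p$-th moment of the supremum of $\iint c\,d\widetilde N$ by $C\,\mathbb E[(\iint c^2\,d\nu\,du)^{p/2}+\iint|c|^p\,d\nu\,du]$. We have $|c_j|\le C(\theta_j\wedge|\xi|)$ and $|\partial c_j/\partial\kappa_j|\le C|c_j|$. Moreover, $\int_s^t\theta_j^{m-\alpha_j}du\le C\theta_j(s)^m$ for $m\ge0$, and $\int_s^t|d_j(\theta_j)|\,du\le C\theta_j(s)$. Hence, for adapted càdlàg processes $X'$ and $X''$,
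$$\Big\|\sup_{s\le u\le t}\Big|\int_s^u dJ_j[X']\Big|\Big\|_p\le Ch^{1/\alpha_j-\delta}, \tag{6}$$
$$\Big\|\sup_{s\le u\le t}\Big|\int_s^u (dJ_j[X']-dJ_j[X''])\Big|\Big\|_p\le Ch^{1/2}\Big\|\sup_{[s,t]}|X'-X''|\Big\|_p\quad(j\notin S). \tag{7}$$

### 3.2 Reference paths and frozen kernels

A *reference path* is a solution of (5) with the terms $J_j$, $j\in S$, deleted. By (7) and the Burkholder–Davis–Gundy inequality, the Picard map of this equation contracts with factor $Ch^{1/2}$. Reference paths are therefore unique strong solutions. By (6), both $X$ and every reference path satisfy
$$\Big\|\sup_{s\le u\le t}|X_u-X_s-(H_u-H_s)|\Big\|_p\le Ch^{1/2}. \tag{8}$$
Let $Z_s$ be the $i$-th coordinate at time $t$ of the reference path started from $X_s$ at time $s$. Since $i\in S$, it is $\mathcal H_s$-measurable.

For functions of one variable, define
$$\mathcal T_vf(\xi)=\int_{|w|\le\theta_i(v)}[f(\xi+w)-f(\xi)-wf'(\xi)]\,\nu_i(dw)+d_i(\theta_i(v))f'(\xi).$$
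For $\kappa\in[\inf\kappa_i,\sup\kappa_i]$, let $g_{u,\kappa}$ be the density of the increment over $[u,t]$ of the additive process with generators $\kappa\mathcal T_v$.

Put $r=h^{1/\alpha}$ and $\ell(h)=1$. In the skew Cauchy case put instead $r=h\ln(e/h)$ and $\ell(h)=\ln^5(e/h)$. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $\rho_r(\xi)=r^{-1}\langle\xi/r\rangle^{-1-\alpha}$.

**Lemma 4 (Frozen kernels).**

*(a) There is a function $A_s\ge0$, determined by $s$ and $t$, with $\int_s^tA_s(v)\,dv\le C$ and the following property. If $|f^{(m)}|\le r^{-m}\rho_r(y-\cdot)$ for $m=0,1,2$, then $|\mathcal T_vf|\le A_s(v)\rho_r(y-\cdot)$ for $s\le v<t$.*

*(b) For $s\le u\le s+h/2$ and $m=0,1,2$,*
$$|g^{(m)}_{u,\kappa}|\le C\ell(h)r^{-m}\rho_r,\qquad|\partial_\kappa g_{u,\kappa}|\le C\ell(h)\rho_r,\qquad\|g^{(m)}_{u,\kappa}\|_\infty\le Ch^{-(m+1)/\alpha}.$$

*(c) The density $g_{s,\kappa}$ gives mass at least $1/2$ to $[-Cr,Cr]$. Its $p$-th absolute moment is at most $Ch^{p/2}$.*

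### 3.3 Convergence and error analysis

For a sufficiently large constant $C_0$, define
$$\eta(h)=\ell(h)\big(h^{\mu-2\delta}+\omega(h^{1/2-\delta})\big),\qquad \Delta=\sup_{0<h\le t}\sum_{k\ge0}\eta(2^{-k}h),\qquad K=\prod_{(u,j,w)\in\Pi}C_0\ell(t-u).$$
Under (J), $\Delta$ is bounded. Every moment of $K$ is bounded, because every power of $\ell(t-u)$ has bounded $\mathfrak m$-integral. The *cost* of a mark $(u,j,w)$ is $\ell(t-u)\omega(|w|)$.

The key estimate compares the true density with the frozen one, relative to the supremum of the frozen one.

**Lemma 5 (Dyadic comparison).** *Let $\mathcal C\subset\mathcal G_s$ be a $\sigma$-field for which $s$ and the marks after $s$ are measurable. Let $U_s$ be the total cost of those marks, and put*
$$q(y)=\mathbb E[g_{s,\kappa_i(X_s)}(y-Z_s)\mid\mathcal C].$$
*Then $Y_t$ has a continuous conditional density $\pi$ given $\mathcal C$, and*
$$\|\pi\|_\infty\le CK(1+\|q\|_\infty),\qquad\|\pi-q\|_\infty\le CK(\Delta+U_s)(1+\|q\|_\infty).$$

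To make $q$ bounded, we average over the size of one jump. Fix a small $\varepsilon_1\in(0,\varepsilon/4)$, to be chosen in Appendix B, and take $t_0$ so small that $\theta_i\le\varepsilon_1$. Call a mark *long* if $j=i$ and $|w|>\varepsilon_1$. Long marks arrive at rate $\bar\nu=\nu_i(|w|>\varepsilon_1)$, and their sizes have density $f=\bar\nu^{-1}W_i1_{\{|w|>\varepsilon_1\}}$.

When a long mark exists, let $\tau$ and $w^*$ be the time and size of the last one. Let $U$ be the total cost of all other marks. Let $\mathcal M$ be generated by all the data of $\Pi$ except the value of $w^*$. Then $K$ and $U$ are $\mathcal M$-measurable.

**Lemma 6 (One long jump).** *On the event that a long mark exists, take $s=\tau$ and $\mathcal C=\mathcal M$ in Lemma 5. Then $\|q\|_\infty\le C$, and*
$$|q(y)-f(y-z_i)|\le C(\Delta+U)\qquad\text{for }|y-z_i|\ge\varepsilon .$$

The three lemmas are proved in Appendix A.

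## 4 Examples

The following examples test the rates and the hypotheses. All noises are symmetric, so $\mathcal L_j$ has Fourier symbol $-|\xi_j|^{\alpha_j}$.

**Example 1 (The rates are sharp).** Let $\omega$ be any modulus. Take $\alpha_1=\alpha_2=1$, $z=0$ and
$$dX_1=(1+\omega(|X_2|))\,dL_1,\qquad dX_2=dB_2+dL_2 .$$
Given $X_2$, the variable $X_{1,t}$ is Cauchy with scale $T=t+\int_0^t\omega(|X_{2,u}|)\,du\le Ct$. Its conditional density is $T/[\pi(T^2+y^2)]$. For $|y|\ge\varepsilon$, therefore,
$$t^{-1}p_1(y,t|0,0)-W_1(y)=W_1(y)\,\frac1t\int_0^t\mathbb E\,\omega(|X_{2,u}|)\,du+O(t^2).$$
We have $\mathbb P\{|X_{2,u}|\ge\sqrt t\}\ge c$ for $u\in[t/2,t]$. So the right side is at least $c\,\omega(\sqrt t)$ for small $t$, locally uniformly in $y$. Thus the order in Theorem 3 is attained, and the exponents $1/2$ and $\gamma/2$ in Corollary 2 cannot be increased.

**Example 2 (The threshold $\lambda=1$ is sharp).** Take $z=0$ and
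$$dX_1=b_1(X)\,dt+dL_1,\qquad dX_2=\sigma_2(X)\,dL_2,$$
under Assumption 1, with $b_1$ Lipschitz and $\sigma_2$ Hölder. Theorem 1 applies to $X_1$ if $1/\alpha_1-1/\alpha_2<1$. We show that uniform convergence can fail whenever $1/\alpha_1-1/\alpha_2>1$.

In that case there are $\gamma,\vartheta>0$ with
$$\frac{1+\gamma}{1+\alpha_2}<\vartheta<1-\alpha_1-\gamma. \tag{9}$$
Let $\zeta$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Put $\eta_k=4^{-k}$, $r_k=\eta_k^{1/\vartheta}$, $y_k=1+3\eta_k$ and $\psi_k=\zeta'((x_1-y_k)/r_k)$. For large $k_0$, define
$$b_1=\sum_{k\ge k_0}\eta_k\,\zeta\Big(\frac{x_1-y_k}{\eta_k}\Big)\sin\frac{x_2}{\eta_k},\qquad\frac1{\kappa_2}=1+\sum_{k\ge k_0}r_k^\gamma\psi_k\sin\frac{x_2}{\eta_k}.$$
The summands have disjoint supports, so $b_1$ is Lipschitz and $\sigma_2$ is $\gamma$-Hölder.

We use a corrected test function, as in periodic homogenization. Drop the index $k$ from $\eta_k,r_k,\psi_k$, and put
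$$F_0=\zeta\Big(\frac{x_1-y_k}{r}\Big),\qquad F=F_0+\frac{\eta^{1+\alpha_2}}r\Big(\psi\sin\frac{x_2}\eta-2^{-1-\alpha_2}r^\gamma\psi^2\cos\frac{2x_2}\eta\Big).$$
On the support of $F$ we have $b_1=\eta\sin(x_2/\eta)$. With $M=\eta r^{\gamma-1}$, direct computation gives
$$\kappa_2^{-1}b_1\partial_1F_0+\mathcal L_2F=\tfrac12M\psi^2 .$$
Since $\eta^{1+\alpha_2}\le r$, we have $|\partial_1^mF|\le Cr^{-m}$ for $m\le2$. The remaining terms of $\mathcal AF$ therefore satisfy
$$|b_1\partial_1(F-F_0)|+|\mathcal L_1F|\le C(\eta^{2+\alpha_2}r^{-2}+r^{-\alpha_1})\,\langle(x_1-y_k)/r\rangle^{-1-\alpha_1}.$$
By (9), the prefactor is $o(M)$ and $M\to\infty$ as $k\to\infty$.

Suppose that $t^{-1}p_1\to W_1$ uniformly near $y=1$. Then $cu\le p_1(y,u|0,0)\le Cu$ near $y=1$ for all $u\le t_1$, with some $t_1>0$. Dynkin's formula gives
$$Cr\ge\mathbb EF(X_{t_1})=\int_0^{t_1}\mathbb E\,\mathcal AF(X_u)\,du\ge cMr-o(M)\,r .$$
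This is impossible for large $k$.

**Example 3 (The Dini condition cannot be weakened).** Let $\omega$ be any modulus with $\int_0^1\omega(v)\,dv/v=\infty$. Let $\psi$ be odd, equal to $\omega$ on $[0,1]$, affine on $[1,2]$, and zero on $[2,\infty)$. Put $\varphi=\pi/4-c\psi$, where $0<c\,\omega(1)\le1/20$. With Cauchy noise, consider the scalar equation
$$dX=dt+\sigma(X)\,dL,\qquad \sigma=\tan\varphi,\qquad X_0=1 .$$
It satisfies Assumption 1 and the hypotheses of [1]. The predicted limit at $y=0$ is $\sigma(1)/\pi>0$. We claim that, for every $T$ and every $0<h<1/2$,
$$\frac1h\int_0^T\mathbb P\{|X_t|\le h\}\,dt\le C_T\exp\Big(-\frac{2c}\pi\int_h^1\frac{\omega(v)}v\,dv\Big). \tag{10}$$
By Fatou's lemma, it follows that $\liminf_{h\to0}h^{-1}\mathbb P\{|X_t|\le h\}=0$ for almost every $t$. For such $t$, any density that is continuous at $0$ vanishes there, and no density is bounded below by a positive constant near $0$. So the density formula fails.

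To prove (10), we use the classical Riemann–Hilbert solution of a singular integral equation [17]. Let $\mathsf Hu(x)=\pi^{-1}\,\mathrm{p.v.}\!\int u(v)\,dv/(x-v)$ be the Hilbert transform. Integration by parts gives $\mathcal Af=f'-\sigma\mathsf Hf'$.

Let $\psi_h$ be linear on $[-h,h]$ and equal to $\psi$ elsewhere, and put $\varphi_h=\pi/4-c\psi_h$. In the upper half-plane define
$$\Theta_h(\zeta)=\frac\pi4-\frac{\mathrm ic}\pi\int\frac{\psi_h(v)}{\zeta-v}\,dv,\qquad F_h(\zeta)=\frac{\mathrm i\,e^{-\mathrm i\Theta_h(\zeta)}}{\zeta+\mathrm ih}.$$
Since $\psi_h$ is Lipschitz with compact support, $\Theta_h$ is bounded and Hölder continuous up to the real axis. On $\{|\zeta|\ge1\}$ its bound is independent of $h$. Thus $F_h$ belongs to the Hardy space $H^2$, and on the real axis
$$\operatorname{Im}F_h=\mathsf H\operatorname{Re}F_h,\qquad F_h(x)=e^{-\mathrm i\varphi_h}E_h\,\frac{h+\mathrm ix}{x^2+h^2},\qquad E_h=e^{-c\mathsf H\psi_h}.$$
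For $f_h(x)=\operatorname{Re}\int_1^xF_h$ we obtain
$$\mathcal Af_h=\frac{\operatorname{Re}(e^{\mathrm i\varphi}F_h)}{\cos\varphi}=E_h\,\frac{h\cos(\varphi-\varphi_h)-x\sin(\varphi-\varphi_h)}{(x^2+h^2)\cos\varphi}.$$
This is positive everywhere, and it is at least $E_h/(4h)$ on $[-h,h]$. Splitting the Hilbert transform at $|v|=2h$ gives
$$-\mathsf H\psi_h(x)=\frac2\pi\int_h^1\frac{\omega(v)}v\,dv+O(1),\qquad|x|\le h .$$

It remains to bound $f_h$ from above. The derivative $f_h'$ has the sign of $h+x\tan\varphi_h(x)$. This function increases on $[-1,1]$, because concavity gives $|x\varphi_h'(x)|\le1/20$ there. Hence $f_h\le\max(f_h(-1),f_h(1))$ on $[-1,1]$. We have $f_h(1)=0$, and integration along the unit semicircle gives $|f_h(-1)|\le C$. Also $|f_h'(x)|\le C/|x|$ for $|x|\ge1$. Thus $f_h(x)\le C\ln(2+|x|)$, uniformly in $h$.

For fixed $h$, the function $f_h$ has logarithmic growth and a Hölder derivative of order $(1+|x|)^{-1}$, and $\mathsf Hf_h'$ is bounded and continuous. Dynkin's formula therefore applies to it by mollification. It gives $\mathbb E\int_0^T\mathcal Af_h(X_t)\,dt\le C\,\mathbb E\ln(2+|X_T|)<\infty$, which proves (10).

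**Example 4 (A global hypothesis is needed).** Take Cauchy noises, $z=(1,0)$ and
$$dX_1=-X_1X_2^2\,dt+dL_1,\qquad dX_2=dL_2 .$$
Given $X_2$, the variable $X_{1,t}$ is Cauchy with center $\exp(-\int_0^tX_2^2)$ and scale $\int_0^t\exp(-\int_u^tX_2^2)\,du$. For large $M$, the event that $M\le X_2\le3M$ throughout $[t/2,t]$ has probability at least $c_t/M$. On this event the center is at most $e^{-M^2t/2}$, and the scale is comparable to $M^{-2}$. Hence $p_1(y,t|z,0)\ge c_tM$ for $|y|\le M^{-2}$. The density blows up at the off-diagonal point $y=0$ for every $t>0$.

## 5 Discussion

The results have three consequences for the identification of Lévy-driven systems.

- For bounded Lipschitz models with intensities bounded below, the density formula is valid for all stability indices and with no ellipticity of the diffusion.
- Interval counts and truncated moments are more robust than pointwise densities. They need only continuity, and their bias at time step $h$ is $O(\omega(\sqrt h))$.
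- Nondegenerate Brownian noise in the observed coordinate removes both the Dini condition and the gap condition.

Several questions remain open.

- Example 2 identifies the gap threshold for a constant row of $\Lambda$, apart from the endpoint. We do not know whether the threshold $1/2$ for a nonconstant row is optimal.
- We do not know whether the loss $\delta$ or the term $t^{\mu-\delta}$ in (3) can be removed.
- Example 3 uses $\alpha=1$. It shows that the Dini condition is necessary for the class as a whole, not for each fixed index.
- As in [1], the matrix $\sigma$ is diagonal.

## Appendix A. Proofs of Lemmas 4–6

We use two elementary facts: $\rho_r*\rho_r\le C\rho_r$, and $\rho_r(\xi+w)\le C\rho_r(\xi)$ for $|w|\le r$.

### A.1 Proof of Lemma 4

(a) Write $\theta=\theta_i(v)$ and split the integral at $|w|=r$:
$$\mathcal T_vf=\int_{|w|\le\theta\wedge r}[f(\cdot+w)-f-wf']\,d\nu_i+\int_{r<|w|\le\theta}[f(\cdot+w)-f]\,d\nu_i+d_i(\theta\wedge r)f'.$$
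Use Taylor's formula in the first term and $W_i1_{\{|w|>r\}}\le Cr^{-\alpha}\rho_r$ in the second. This gives the bound with
$$A_s(v)=C\big(r^{-\alpha}+r^{-1}|d_i(\theta\wedge r)|\big).$$
Since $(t-v)^{1/\alpha}\le\theta\wedge r\le r\le1$, the quantity $|d_i(\theta\wedge r)|$ is at most $Cr^{1-\alpha}$ if $\alpha<1$, at most $C(t-v)^{1/\alpha-1}$ if $\alpha>1$, and at most $C|\beta_i|\ln(e/(t-v))$ if $\alpha=1$. In each case its integral over $[s,t]$ is at most $Cr$.

(b) Put $r_0=(t-u)^{1/\alpha}$ and rescale $g_{u,\kappa}$ by $r_0$. The resulting law has Lévy density at most $\kappa W_i$, and at least $\kappa W_i/2$ on $\{|w|\le2^{-1/\alpha}\}$. It is a convolution of three laws.

- The first comes from the compensated jumps with $|w|\le1$. Its characteristic exponent has real part at least $c|\xi|^\alpha$ for $|\xi|\ge1$, and all its derivatives have uniform polynomial bounds. These densities therefore form a bounded set in the Schwartz space.
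- The second is compound Poisson with Lévy density at most $C\rho_1$. By the convolution inequality, it is bounded by a unit mass at zero plus $C\rho_1(\xi)\,d\xi$.
- The third is the unit mass at $\kappa r_0^{-1}\int_u^td_i(\theta_i(v)\wedge r_0)\,dv$. By the estimates in (a), this point is $O(1)$, or $O(\ln(e/h))$ in the skew Cauchy case.

Consequently,
$$|g^{(m)}_{u,\kappa}|\le Cr_0^{-m}\rho_{r_0}(\cdot-\xi_0)\quad\text{with }|\xi_0|\le Cr. \tag{11}$$
This gives the first and third bounds. In the skew Cauchy case, removing the shift and passing from $r_0$ to $r$ costs a factor $C\ln^{3+m}(e/h)\le C\ell(h)$.

For $G_{u,\kappa}=g_{u,\kappa}(y-\cdot)$, Fourier transformation gives
$$\partial_uG_{u,\kappa}=-\kappa\mathcal T_uG_{u,\kappa},\qquad\partial_\kappa G_{u,\kappa}=\int_u^t\mathcal T_vG_{u,\kappa}\,dv. \tag{12}$$
The second bound now follows from (a).

(c) The first claim follows from (11). The second is (6) with a constant coefficient. ∎

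### A.2 Proof of Lemma 5

All expectations in this proof are conditional on $\mathcal C$. Put $s'=s+h/2$, and define $\tilde q$ in the same way as $q$, with $s'$ in place of $s$. We first compare $\tilde q$ with $q$. Put $V_u=\int_s^udJ_i[X]$.

*Step 1: comparison of paths.* Let $\widehat X$ be the reference path from $(s,X_s)$. Let $\widehat X'$ equal $X$ on $[s,s']$ and follow the reference equation afterwards. In the equation for $D=\widehat X'-\widehat X$, the marks cancel. What remains is the forcing $\sum_{j\in S}e_j\int_s^{u\wedge s'}dJ_j[X]$ together with differences of Lipschitz terms. By (6) and (7),
$$\|\sup|D|\|_p\le C\max_{j\in S}h^{1/\alpha_j-\delta}+Ch^{1/2}\|\sup|D|\|_p .$$
The norm is finite by (8), so the last term can be absorbed.

The $i$-th coordinate of $D_t$ consists only of $V_{s'}$, a drift difference and a Brownian difference. The Brownian difference vanishes if the $i$-th row of $\Lambda$ is constant. Hence
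$$\|Z_{s'}-Z_s-V_{s'}\|_p\le Ch^\lambda\|\sup|D|\|_p\le Crh^{\mu-\delta}. \tag{13}$$
By (8), (13) and Markov's inequality, the following two bounds hold outside an event of conditional probability at most $Ch^{\delta p}$:
$$|Z_{s'}-Z_s-V_{s'}|\le rh^{\mu-2\delta},$$
$$\sup_{s\le u\le s'}|\kappa_i(X_u)-\kappa_i(X_s)|\le C\omega(h^{1/2-\delta})+C\sum_{\text{marks in }(s,s']}\omega(|w|). \tag{14}$$

*Step 2: the envelope is controlled by $q$.* The function $q$ is the density of $Z_s+\zeta$, where $\zeta$ has conditional density $g_{s,\kappa_i(X_s)}$ given $\mathcal C$, $X_s$ and $Z_s$. By Lemma 4(c), the probability that $Z_s$ lies in an interval of length $r$ is at most twice the integral of $q$ over its $Cr$-neighborhood. This is at most $Cr\|q\|_\infty$. Summing over a partition into such intervals gives $\mathbb E\rho_r(y-Z_s)\le C\|q\|_\infty$.

In the filtration $(\mathcal H_u)$, the variable $Z_s$ is known at time $s$ and $N_i$ is Poisson. Thus, for $\phi\in C_b^2$,
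$$\phi(Z_s+V_u)-\int_s^u\kappa_i(X_v)\,\mathcal T_v\phi(Z_s+V_v)\,dv$$
is a martingale. Take $\phi=\rho_r(y-\cdot)$. Lemma 4(a) and Gronwall's inequality give
$$\sup_{s\le u\le s'}\mathbb E\rho_r(y-Z_s-V_u)\le C\|q\|_\infty. \tag{15}$$

*Step 3: one scale.* Put $\kappa=\kappa_i(X_s)$ and $\kappa'=\kappa_i(X_{s'})$. Itô's formula in $(\mathcal H_u)$ and (12) give
$$\begin{aligned}\tilde q(y)-q(y)={}&\mathbb E[G_{s',\kappa'}(Z_{s'})-G_{s',\kappa'}(Z_s+V_{s'})]\\&+\mathbb E[(G_{s',\kappa'}-G_{s',\kappa})(Z_s+V_{s'})]\\&+\mathbb E\int_s^{s'}(\kappa_i(X_v)-\kappa)\,\mathcal T_vG_{v,\kappa}(Z_s+V_v)\,dv .\end{aligned}$$
Let $\bar\eta$ be $\eta(h)$ plus the cost of the marks in $(s,s']$. On the event where both bounds in (14) hold, Lemma 4 and (15) bound the contribution of each line by $C\bar\eta\|q\|_\infty$. The complementary event contributes at most $C\ell(h)r^{-1}h^{\delta p}\le C\ell(h)h\le C\bar\eta$. Therefore
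$$\|\tilde q-q\|_\infty\le C\bar\eta\,(1+\|q\|_\infty).$$

*Step 4: iteration.* Apply this bound at the times $s_k=t-2^{-k}h$, with corresponding $q_k$ and $\bar\eta_k$. Since $\ell$ is nonincreasing, for large $C_0$ we have
$$\sum_k\bar\eta_k\le\Delta+U_s,\qquad\prod_k(1+C\bar\eta_k)\le CK .$$
Hence $1+\|q_k\|_\infty\le CK(1+\|q\|_\infty)$. The continuous functions $q_k$ converge uniformly to a function $\pi$ that satisfies both asserted bounds. By (8) and Lemma 4(c), the $q_k$ are densities of variables converging to $Y_t$ in probability. So $\pi$ is the density of $Y_t$. ∎

### A.3 Proof of Lemma 6

We first show that $w^*$ has density $f$ given $\mathcal M$ and $X_{\tau-}$. Fix a deterministic $v$. On $\{\tau>v\}$, the variable $w^*$ is the size of the last long mark after $v$. The marks after $v$ are independent of $\mathcal F_v$, so on this event $w^*$ has density $f$ given $\mathcal M$ and $X_v$. Apply this at the last point of a dyadic grid strictly before $\tau$, and refine the grid. This proves the claim.

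The noises $B$ and $N_j$ after $\tau$ are independent of $\mathcal G_\tau$. We may therefore condition on $\mathcal M$ and on $x^0=X_{\tau-}$, and integrate separately over $w^*$ and these noises.

Put $h=t-\tau$ and $\varrho=h^{1/2-\delta}$. Let $\Phi(w)$ be the $i$-th coordinate at time $t$ of the reference path from $(\tau,x^0+we_i)$. We must estimate
$$Q=\int f(w)\,\mathbb E\,g_{\tau,\kappa_i(x^0+we_i)}(y-\Phi(w))\,dw .$$
Put $w_0=y-x_i^0-(H_t-H_\tau)_i$ and $I=[w_0-\varrho,w_0+\varrho]$. By (8) and the contraction estimate, for $\varsigma>0$,
$$\|\Phi(w)-y-(w-w_0)\|_p\le Ch^{1/2},\qquad\|\Phi(w+\varsigma)-\Phi(w)-\varsigma\|_p\le C\varsigma h^{1/2}. \tag{16}$$

*Outside $I$.* By Lemma 4(c), each $g=g_{\tau,\kappa}$ has mass at most $Ch^{\delta p}$ outside $[-\varrho/4,\varrho/4]$. Since $g(\xi)^2\le2\|g'\|_\infty\int_{|v|\ge|\xi|}g$, it follows that $g\le Ch$ there. By the first bound in (16), the values $w\notin I$ contribute at most $C(h+h^{\delta p-1/\alpha})\le Ch$ to $Q$.

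*Inside $I$.* Let $\psi$ be either $\rho_r$ or $g_0=g_{\tau,\kappa_i(x^0+w_0e_i)}$. In both cases $\psi\le Ch^{-1/\alpha}$ and $|\psi'|\le Ch^{-2/\alpha}$. Put
$$F(w)=\mathbb E\int_{-\infty}^{y-\Phi(w)}\psi,\qquad \varsigma=h^{1+2/\alpha}.$$
Apply Taylor's formula and the second bound in (16), separating the event $|\Phi(w+\varsigma)-\Phi(w)-\varsigma|>\varsigma\varrho$. This gives
$$\Big|\frac{F(w)-F(w+\varsigma)}\varsigma-\mathbb E\psi(y-\Phi(w))\Big|\le\varrho\,\mathbb E\psi(y-\Phi(w))+Ch .$$
The integral of the difference quotient over $I$ is the difference of two averages of $F$, over intervals of length $\varsigma$ at the ends of $I$. It is at most $\int\psi$. For $\psi=g_0$ it equals $1+O(h)$, by the tail bound above and (16). Consequently,
$$\int_I\mathbb E\rho_r(y-\Phi(w))\,dw\le C,\qquad\int_I\mathbb Eg_0(y-\Phi(w))\,dw=1+O(\varrho).$$
By Lemma 4(b), replacing the kernel in $Q$ by $g_0$ on $I$ costs at most $C\ell(h)\omega(\varrho)\le C\Delta$. Since $f$ is bounded, $Q\le C$.

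If $|y-z_i|\ge\varepsilon$, then $|f(w)-f(y-z_i)|\le C(|w-y+z_i|\wedge1)$ for all $w$. Hence
$$|Q-f(y-z_i)|\le C\big(\Delta+|w_0-y+z_i|\wedge1\big).$$
Finally, $|w_0-y+z_i|$ is at most $|X_{\tau-}-z-H_{\tau-}|$ plus the sum of the absolute sizes of the other marks. By (2) and (8), the conditional mean of $|w_0-y+z_i|\wedge1$ given $\mathcal M$ is at most $C(\sqrt t+U)\le C(\Delta+U)$. ∎

## Appendix B. Proof of Theorem 1

Assume (J) first.

*Step 1: existence and continuity.* Lemma 5 with $\mathcal C=\mathcal G_s$ shows that $Y_t$ has a continuous conditional density satisfying
$$\mathbb Q(Y_t\in dy\mid\mathcal G_s)\le CK(t-s)^{-1/\alpha}\,dy. \tag{17}$$
We have $R_s\le CK$. For deterministic $s<t$, the measure $\mathbb E[R_s;Y_t\in dy]$ therefore has a bounded continuous density.

By (4), $|R_t-R_s|\le CKo_s$, where
$$o_s=1_{\{\text{there is a mark after }s\}}+\mathfrak m\{u>s\}.$$
This variable is bounded and $\mathcal G_0$-measurable, and it tends to zero as $s\uparrow t$. By (17) at time zero, the measure $\mathbb P(Y_t\in dy)=\mathbb E[R_t;Y_t\in dy]$ differs from the preceding one by a density bounded by $Ct^{-1/\alpha}\mathbb E[K^2o_s]$, which tends to zero. So $p_i$ exists and is bounded and continuous. It now suffices to prove (3) for almost every $y$.

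*Step 2: exceptional paths.* Put $h_k=2^{-k}t$ and $s_k=t-h_k$. Let $E_k\in\mathcal G_{s_{k+1}}$ be the event
$$\sup_{s_k\le u\le s_{k+1}}|X_u-X_{s_k}-(H_u-H_{s_k})|>h_k^{1/2-\delta},$$
and put $E=\bigcup_kE_k$. Combining (8) with (17) at time $s_{k+1}$ gives
$$\mathbb Q(E,\ Y_t\in dy\mid\Pi)\le CK\sum_kh_k^{\delta p-1/\alpha}\,dy\le CKt^2\,dy. \tag{18}$$
Outside $E$ we have
$$\sup_{u\le t}|X_u-z-H_u|\le Ct^{1/2-\delta}. \tag{19}$$

From now on let $|y-z_i|\ge\varepsilon$. We split $p_i$ according to the number of long marks.

*Step 3: no long mark, or at least two.* Suppose that there is no long mark. Outside $E$, (19) shows that $|Y_t-z_i|\ge\varepsilon$ requires $\#\Pi\ge\varepsilon/(2\varepsilon_1)$. This event has probability at most $|\mathfrak m|^{\varepsilon/(2\varepsilon_1)}$. By (17), (18) and the Cauchy–Schwarz inequality, the contribution to $p_i$ is at most
$$Ct^2+Ct^{-1/\alpha}|\mathfrak m|^{\varepsilon/(4\varepsilon_1)}.$$
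We fix $\varepsilon_1$ so small that this is $O(t^2)$.

If a long mark exists, Lemmas 5 and 6 show that the density $\pi$ of $Y_t$ given $\mathcal M$ satisfies
$$\pi\le CK,\qquad|\pi(y)-f(y-z_i)|\le CK(\Delta+U). \tag{20}$$
Two or more long marks therefore contribute at most
$$C\,\mathbb E[K^2;\ \text{at least two long marks}]\le Ct^2\ell(t)^4 .$$

*Step 4: exactly one long mark.* Let $R^*(y)$ be the value of (4) at time $t$ when $X$ is replaced by the path
$$x^y(u)=z+(y-z_i)e_i1_{\{u\ge\tau\}},$$
with the same marks. It is $\mathcal M$-measurable and at most $CK$.

Outside $E$, apply (19) at times $u$ and $t$ to eliminate $w^*$. This gives
$$\sup_{u\le t}|X_u-x^{Y_t}(u)|\le Ct^{1/2-\delta}+2\sum_{\text{other marks}}|w| .$$
Comparing the factors of (4) one at a time, and using subadditivity of $\omega$, we get $|R_t-R^*(Y_t)|\le CK(\Delta+U)$ outside $E$. By (18) and (20), the density of $\mathbb E[R_t;Y_t\in dy\mid\mathcal M]$ is thus
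$$R^*(y)f(y-z_i)+O\big(K^2(\Delta+U)\big). \tag{21}$$

Long marks are independent of the other marks. Given $\tau$, the factor of $R^*(y)$ belonging to the other marks is a likelihood ratio of two Poisson laws, so its mean is one. Hence
$$\mathbb E[R^*(y);\ \text{one long mark}]=\int_0^t\bar\nu\,\kappa_i(z)\exp\Big(-\bar\nu\int_0^t\kappa_i(x^y(u))\,du\Big)d\tau=t\bar\nu\kappa_i(z)+O(t^2).$$
The main term in (21) therefore contributes $t\kappa_i(z)W_i(y-z_i)+O(t^2)$.

For the error term, the exponential formula for Poisson processes and its derivative give
$$\mathbb E[K^2(\Delta+U);\ \text{one long mark}]\le Ct\ell(t)^2\Big(\Delta+\int\ell(t-u)^3\omega(|w|)\,d\mathfrak m\Big).$$
By (2), the last integral is at most $C\ell(t)^3\omega(\sqrt t)$. Collecting all the terms, we obtain
$$|t^{-1}p_i(y,t|z,0)-\kappa_i(z)W_i(y-z_i)|\le C\ell(t)^5\Delta .$$
If $\ell=1$, comparing the dyadic sum with an integral gives $\Delta\le C(t^{\mu-2\delta}+\Omega(t^{1/2-\delta}))$. In the skew Cauchy case $\omega$ is a power, and the same bound holds up to a power of $\ln(e/t)$. Running the argument with $\delta/4$ in place of $\delta$ proves (3) under (J).

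*Step 5: condition (G).* Keep Section 3.1, omitting (7), and make the following replacements in Sections 3.2 and 3.3 and in Appendix A.

- The reference path from $(s,x)$ is $x+H_u-H_s$.
- The operator $\mathcal T_v$ is $\frac12\partial^2$, and the frozen coefficient is $a_{ii}$ instead of $\kappa_i$.
- We take $r=h^{1/2}$, $\ell=1$, $V_u=\int_s^u(\Lambda(X)\,dB)_i$ and $\mathcal H_u=\mathcal G_u$.

The kernels are now Gaussian, and Lemma 4 holds with $A_s=C/h$. The difference $Z_{s'}-Z_s-V_{s'}$ consists of the drift and the increment of $J_i[X]$. By (6), its norm is at most $C(h+h^{1/\alpha-\delta})\le Crh^{\mu-\delta}$, which is the bound in (13). Both expressions in (16) vanish.

Since $a_{ii}$ is bounded and Lipschitz, the term $\omega(h^{1/2-\delta})$ in (14) may be replaced by $h^{1/2-\delta}\le h^{\mu-2\delta}$. The dyadic sum then converges without a Dini condition, and Lemmas 5 and 6 hold with $\Delta=t^{\mu-2\delta}+\omega(t^{1/2-\delta})$. Steps 1–4 apply unchanged and give (3). ∎

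## Appendix C. Proof of Theorem 3

We work under $\mathbb P$ and translate so that $z=0$. Let $\phi$ be one of the functions
$$1_{[c_1,c_2)}(x_i),\qquad x_i1_\Gamma(x),\qquad x_ix_j1_\Gamma(x).$$
In each case the asserted limit is $\mathcal A\phi(0)$. The discontinuities of $\phi$ lie on finitely many hyperplanes $\{x_k=c\}$ with $c\ne0$. Let $D(x)$ be the distance to their union, and write $D(0)=3c_0$.

Put $h=\sqrt t$. We may assume $h\le c_0/2$, since the claim is trivial otherwise. Define $\phi_h$ by mollifying each one-dimensional indicator in $\phi$ with a kernel supported in $[-h,h]$. Then $\phi_h=\phi$ on $\{D>h\}$.

*Step 1: thin slabs.* Fix a coordinate $k$ and put
$$\psi(\xi)=\langle\xi/h\rangle^{-3}+h^{2-\alpha_k}\langle\xi/h\rangle^{-1-\alpha_k}.$$
Then $|\psi^{(m)}|\le Ch^{-m}\psi$ for $m\le2$. Splitting the jumps at $|w|=h$, as in Lemma 4(a), gives
$$|\mathcal L_k\psi|\le Ch^{-\alpha_k}\langle\xi/h\rangle^{-1-\alpha_k}+|d_k(h)||\psi'|\le Ch^{-2}\psi .$$
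Dynkin's formula and Gronwall's inequality yield $\mathbb E\psi(X_{k,u}-c)\le C\psi(c)$ for $u\le t=h^2$. Hence
$$\mathbb P\{|X_{k,u}-c|\le h\}\le Ch^3\qquad(|c|\ge c_0,\ u\le t). \tag{22}$$
In particular, $|\mathbb E\phi(X_t)-\mathbb E\phi_h(X_t)|\le Cth$.

*Step 2: the generator.* Put $\varrho=\min(1,(h+D(x))/4)$. On the ball of radius $\varrho$ about $x$ we have $|\nabla^m\phi_h|\le C\varrho^{-m}$ for $m\le2$. Splitting the jumps at $\varrho$ gives $|\mathcal A\phi_h(x)|\le C\varrho^{-2}$.

Next, $\phi_h$ is a product of bounded functions of one variable. Each factor is a fixed smooth function plus a bounded function $u_h$ that vanishes on $[-3c_0/2,3c_0/2]$. For $|\xi|\le c_0$, the function
$$\mathcal L_ku_h(\xi)=\int u_h(v)W_k(v-\xi)\,dv$$
is bounded and Lipschitz, uniformly in $h$. Also $\mathcal A\phi_h(0)=\mathcal A\phi(0)+O(h)$. Together with Assumption 1, these facts give, for all $x$,
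$$|\mathcal A\phi_h(x)-\mathcal A\phi(0)|\le C\big(h+\omega(|x|)\big)+C(h+D(x))^{-2}1_{\{D(x)\le c_0\}}.$$

*Step 3: integration.* By (22), the last term has expectation at most $C\sum_{m\ge1}h^3(mh)^{-2}\le Ch$ at every time $u\le t$. Dynkin's formula for $|x|^2/(1+|x|^2)$ gives $\mathbb E(|X_u|^2\wedge1)\le Ct$. By (2), it follows that $\mathbb E\omega(|X_u|)\le C\omega(h)$. Dynkin's formula for $\phi_h$ now yields
$$|t^{-1}\mathbb E\phi(X_t)-\mathcal A\phi(0)|\le C(h+\omega(h))\le C\omega(\sqrt t).$$

*Step 4: continuous coefficients.* Let $T_M$ be the exit time from the open ball of radius $M$. For $F\in C_b^2$ with $F(0)=0$, Dynkin's formula and dominated convergence give $t^{-1}\mathbb EF(X_{t\wedge T_M})\to\mathcal AF(0)$.

Apply this to a cutoff with values in $[0,1]$ that vanishes on $\{|x|\le M/2\}$ and equals one on $\{|x|\ge M\}$. We get
$$\limsup_{t\to0}t^{-1}\mathbb P\{T_M\le t\}\le\sum_k\kappa_k(0)\,\nu_k(|w|>M/2),$$
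which tends to zero as $M\to\infty$. Hence $t^{-1}\mathbb EF(X_t)\to\mathcal AF(0)$ for every such $F$.

For every small $h$, the function $\phi$ lies between two $C_b^2$ functions that agree with it on $\{D>h\}$ and are bounded independently of $h$. Their values under $\mathcal A$ at $0$ differ from $\mathcal A\phi(0)$ by $O(h)$. Letting $t\to0$ and then $h\to0$ completes the proof. ∎
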